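\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{{\mathcal T}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}

\begin{document}

\begin{center}
\large The exponent of group-invariant matrix multiplication \\
can depend on the characteristic
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
We compare, over different fields, the shortest bilinear algorithms for
multiplication of $n\times n$ matrices that admit a prescribed finite
symmetry group. For every prime $p$ we construct a sequence of groups
of monomial transformations for which these algorithms are shorter over
$\overline{\mathbb F}_p$ than over ${\mathbb C}$ by a factor of at
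least $n^\varepsilon$, where $\varepsilon=\varepsilon(p)>0$. For another
sequence they are longer by such a factor. If $p$ is large enough, the
orders of all these groups are prime to $p$. We also construct
permutation $p$-groups of order $2^{O(\sqrt{\log n})}$ that force
cubic length in characteristic $p$ and do not change the exponent in any
other characteristic. The question of whether the unrestricted exponent
$\omega$ depends on the characteristic is not settled here.

({\em MSC classification 68Q17, 15A69, 20B35}).
\end{abstract}

{\bf 1. Introduction.}\ \ One way to look for a fast algorithm for matrix
multiplication is to prescribe its symmetry group in advance [3--5].
Burichenko [1,\,2] carried this out over ${\mathbb C}$ for $3\times3$
matrices and a group $S_4\times S_3$, and showed that every invariant
algorithm has length at least $24$. Computer searches are often made
over ${\mathbb F}_2$ instead. Over that field Yang [6] excluded length
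$\leq21$ for two groups of order $6$. Moosbauer and Poole [7] found new
invariant algorithms for $5\times5$ and $6\times6$ matrices, lifted them
to ${\mathbb Z}$, and observed that invariant algorithms seem to lift
more often than others. It is thus natural to ask whether an existence
or non-existence theorem for a given group carries over, at least
approximately, from one characteristic to another.

Without symmetry this is an old problem. Sch\"onhage [8] proved that
the exponent $\omega(F)$ of matrix multiplication over a field $F$
depends only on $\chr F$. As far as we know, it is open whether it
depends on $F$ at all; see the discussion in [9]. The recent bound
$\omega\leq9/4$ holds over every field [10,\,11]. For $4\times4$ matrices
length $47$ is known in characteristic $2$ and length $48$ in the other
characteristics [12,\,13], but these are only upper bounds.

We show that for invariant algorithms the exponent can depend on the
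characteristic, and in either direction. This happens even when the
characteristic does not divide the order of the group.

We first fix the notation. For finite sets $X,Y,Z$ put
$$ \T(X,Y,Z)=\sum_{x\in X,\ y\in Y,\ z\in Z}e_{xy}\otimes e_{yz}\otimes
  e_{zx}\,,$$
where the $e$'s are matrix units over $F$. We write $\T_n$ for this
tensor if all three sets have $n$ elements. A triple $g=(g_1,g_2,g_3)$
of invertible matrices acts by
$$ a\otimes b\otimes c\mapsto g_1ag_2^{-1}\otimes g_2bg_3^{-1}\otimes
  g_3cg_1^{-1} $$
and fixes $\T(X,Y,Z)$. The three factors on the right will be denoted
$ga$, $gb$, $gc$. If always $g_1=g_2=g_3$, the group is said to act {\em by
conjugation}.

An algorithm, or {\em decomposition}, is a finite set of nonzero tensors
$a\otimes b\otimes c$ with sum $\T_n$. Its {\em length} is the number of
its terms. For a group $G$ of triples let $R(G,F)$ be the least length
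of a $G$-invariant decomposition over $F$. For the trivial group this is
the rank of $\T_n$, which is $n^{\omega(F)+o(1)}$. If $G$ consists of
triples of monomial matrices, then the standard decomposition is
invariant, and so $R(G,F)\leq n^3$. In upper bounds we may use invariant
multisets, because adding up equal terms and deleting zeros preserves
the invariance.

The groups $G_k$ in our main theorem are generated by triples of
permutation matrices and by triples of diagonal matrices whose entries
are $\ell_k$-th roots of unity, where $\ell_k\to\infty$ are primes. They
are given by the same formulae over every algebraically closed field of
characteristic $\ne\ell_k$.
\smallskip

{\bf Theorem 1.} {\em Let $p$ be a prime, and let $\Pi$ be either
$\{p\}$ or the set of all characteristics other than $p$ (including
$0$). There exist real numbers $\tau<\tau'<3$, an integer $n_0>1$, and
finite groups $G_k$ of triples of monomial $n\times n$ matrices,
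$n=n_0^k$, with the following property. For every algebraically closed
field $F$ and all sufficiently large $k$,
$$ R(G_k,F)\leq n^\tau\ \text{ if }\chr F\in\Pi,\qquad
   R(G_k,F)\geq n^{\tau'}\ \text{ if }\chr F\notin\Pi. $$
If $p$ exceeds an absolute constant, then $p$ does not divide $|G_k|$.}
\smallskip

When $p\nmid|G|$, the representation theory of $G$ is the same over
$\overline{\mathbb F}_p$ and over ${\mathbb C}$. The reduction to
polynomial systems described in [1] then produces, over the two fields,
systems with the same numbers of equations and unknowns. By Theorem~1
the shortest solutions can still differ in length by a power of $n$. In
particular, no general method of passing from characteristic $p$ to
characteristic $0$, or back, can keep the symmetry group and lose only a
factor $n^{o(1)}$.

The groups of Theorem 1 are built for the purpose, they do not act by
conjugation, and the difference $\tau'-\tau$ is very small. If $p$ is
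allowed to divide the order, then in one direction the gap can extend
from $\omega$ to $3$, already for very small groups.
\smallskip

{\bf Theorem 2.} {\em Let the groups below act by conjugation.

1) For every prime $p$ there exist elementary abelian $p$-groups $A_n$ of
$n\times n$ permutation matrices, of order $2^{O(\sqrt{\log n})}$, such that
$$ R(A_n,F)\geq\big(\tfrac16-o(1)\big)n^3\ \text{ if }\chr F=p,\qquad
   R(A_n,F)=n^{\omega(F)+o(1)}\ \text{ if }\chr F\ne p. $$

2) If $A_n$ are any groups of $n\times n$ permutation matrices of order
$2^{o(\sqrt{\log n})}$, then $R(A_n,F)=n^{\omega(F)+o(1)}$ over every
field $F$.}
\smallskip

The proof of Theorem 1 encodes in $R(G_k,F)$ a minimum rank problem for
a graph, of the kind introduced by Haemers [14]. The idea of fitting
matrices of low rank to a graph and to its complement over two different
fields is taken from Alon [15]; for its polynomial form see
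Gopalan~[16]. To avoid elements of order $p$ we need such a graph with
only $p^{o(1)}$ vertices, and we construct one in Section~2. The groups
are defined in Section~3. The upper bound (Section~4) combines
aggregation and correction in the manner of Pan [17] with Coppersmith's
algorithm for rectangular matrices [18]. The lower bound (Sections~5
and~6) follows [1] in evaluating orbit sums on suitable linear
functionals. Here the functionals are arranged in matrices, and we
compare ranks. Subgroups of small index in alternating groups play the
same part as in the lower bounds for symmetric circuits of Dawar and
Wilsenach [19]. Theorem~2 is proved, independently, in Section~7.
\medskip

{\bf 2. A graph that detects the characteristic.} Fix $p$ and $\Pi$ as
in Theorem~1.
\smallskip

{\bf Lemma 3.} {\em There is a linear system in $O(\log p)$ unknowns with
the following properties. Every equation says that a sum of at most
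three distinct unknowns is zero. The system has a solution over $F$
with nonzero sum of all unknowns if and only if $\chr F\in\Pi$.}
\smallskip

{\bf Proof.} The binary expansion of $p$ gives integers
$1=c_0,c_1,\ldots,c_s=p$, with $s\leq2\log_2p$, such that for each
$i\geq1$ we have $c_i=c_{i'}+c_{i''}$ with $i',i''<i$. Take unknowns
$x_i,x_i',y_i,y_i'$ $(0\leq i\leq s)$ and $z$, and the equations
$$ x_i+y_i=x_i'+y_i=x_i'+y_i'=0\quad(i\geq0),\qquad
   x_{i'}+x'_{i''}+y_i=0\quad(i\geq1). $$
Their solutions are $x_i=x_i'=-y_i=-y_i'=c_i\xi$, with $\xi$ and $z$
arbitrary, and the sum of all unknowns is $z$. If $\Pi=\{p\}$, add the
equations $x_s=0$ and $z+y_0=0$, which mean $p\xi=0$ and $z=\xi$.
Otherwise add $z+y_s=0$, which means $z=p\xi$.
\hfill $\square$ \smallskip

{\bf Proposition 4.} {\em There exist a simple graph $\Delta$ with $d$
vertices and an integer $1\leq\rho<d$ such that $\log d=o(\log p)$ as
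$p\to\infty$, and the following holds.

1) If $\chr F\in\Pi$, there is a $d\times d$ matrix $M$ over $F$ with
unit diagonal such that $M_{uv}=0$ for adjacent $u,v$, and
$\rk M\leq\rho$.

2) If $\chr F\notin\Pi$, there is a $d\times d$ matrix $M'$ over $F$
with unit diagonal such that $M'_{uv}=0$ for distinct non-adjacent
$u,v$, and $\rk M'\leq d/(\rho+1)$.}
\smallskip

{\bf Proof.} Let $q\geq5$ be the least prime such that the system of
Lemma~3 has at most $q^2$ unknowns. Put $J=\{1,2,3,4\}\times{\mathbb F}_q$
and $j=|J|=4q$, so that $j=O(\sqrt{\log p})$. Index the unknowns by a
family ${\mathcal F}$ of distinct sets of the form
$\{(i,ai+b)\mid 1\leq i\leq4\}$, $a,b\in{\mathbb F}_q$. Two such sets
have at most one common element. Hence a union of at most three members
of ${\mathcal F}$ contains no other member.

Let ${\mathcal Z}$ consist of the following subsets of $J$: all sets of
size $\leq4$ that are not in ${\mathcal F}$ and, for each equation, the
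union of the sets indexing its unknowns. Note that $J\notin{\mathcal Z}$.

We evaluate multilinear polynomials in variables $\xi_i$, $i\in J$, at
subsets of $J$ by substituting indicator vectors. Write
$\xi^K=\prod_{i\in K}\xi_i$. Every function $P$ on the subsets is given
by a unique multilinear polynomial, whose coefficient at $\xi^K$ is
$\sum_{I\subseteq K}(-1)^{|K|-|I|}P(I)$. It follows that a polynomial of
degree $\leq4$ vanishes on ${\mathcal Z}$ if and only if it has the form
$\sum_{I\in{\mathcal F}}a_I\xi^I$, where $(a_I)$ solves the system. Its
value at $J$ is then $\sum a_I$.

Put $t=j^7$, $d=t^j$ and $\rho=q^2t^4$. Then $\rho<d$ and
$\log d=7j\log j=o(\log p)$. The vertices of $\Delta$ are the words
$u\in\{1,\ldots,t\}^J$. Let $I(u,v)=\{i\mid u_i=v_i\}$, and join $u$ and
$v$ when $I(u,v)\in{\mathcal Z}$. Observe that the columns of the matrix
$\big(\xi^K(I(u,v))\big)$ lie in the $t^{|K|}$-dimensional space of
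functions of $(u_i)_{i\in K}$.

1) There is a polynomial $P=\sum_{I\in{\mathcal F}}a_I\xi^I$ that
vanishes on ${\mathcal Z}$ and has $P(J)=1$. The matrix
$M_{uv}=P(I(u,v))$ has rank at most $|{\mathcal F}|t^4\leq\rho$.

2) Now every polynomial of degree $\leq4$ that vanishes on ${\mathcal Z}$
also vanishes at $J$. By linear duality there is a function $\nu$,
supported on ${\mathcal Z}\cup\{J\}$, such that $\nu(J)=1$ and
$\sum_I\nu(I)P(I)=0$ whenever $\deg P\leq4$. Put
$Q(I)=(-1)^{j-|I|}\nu(I)$. The coefficient of $Q$ at $\xi^K$ is
$\pm\sum_{I\subseteq K}\nu(I)$. Taking $P=\prod_{i\notin K}(1-\xi_i)$,
we see that it vanishes for $|K|\geq j-4$. So $\deg Q\leq j-5$. The
matrix $M'_{uv}=Q(I(u,v))$ has the required entries, and its rank is at
most $\binom j5t^{j-5}$. It remains to note that
$\binom j5(\rho+1)\leq j^7t^4=t^5$.
\hfill $\square$ \medskip

{\bf 3. The groups $G_k$.} From now on the vertices of $\Delta$ are
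$1,\ldots,d$. Put
$$ N=24d^3,\qquad m=(N+1)^2N^6,\qquad \mu=N^6-N^5 .$$
Let $\Omega=\Omega_1\sqcup\ldots\sqcup\Omega_d$, where $|\Omega_s|=m$.
Let $X_0$ be the set of all $x\subset\Omega$ that miss one part
$\Omega_v$ and have exactly one point in each of the other parts. For
such $x$ denote by $\bar x$ the set of its points lying in the parts
$\Omega_s$ with $s$ adjacent to $v$. Put also
$$ Y_0=\{0,1,\ldots,N\}^\Omega,\qquad Z_0=Y_0\times\Omega .$$
The elements of $X_0$, $Y_0$, $Z_0$ are given {\em weights} in
${\mathbb Z}^\Omega$. Namely, $\wt(x)$ is the indicator vector of
$\bar x$, $\wt(y)=y$, and $\wt(y,o)=y$. Finally, put
$$ n_1=|Y_0|^2m^d,\qquad n_0=|X_0||Y_0||Z_0|=d^2n_1\,.$$

Fix $k\geq1$. Let $n=n_0^k$, and choose a prime
$\ell=\ell_k>\max(n^3,p)$. In Sections 3--6 the field $F$ is
algebraically closed and $\chr F\ne\ell$. Let $U\leq F^*$ be the group of
$\ell$-th roots of unity. An element $\zeta\in U^\Omega$ acts on the
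spaces with bases $X_0$, $Y_0$, $Z_0$, multiplying a basis vector of
weight $w$ by $\prod_o\zeta_o^{w_o}$. The group
$\prod_s{\rm Sym}(\Omega_s)$ permutes the three bases, compatibly with
the weights. So the semidirect product
$G_0=U^\Omega\rtimes\prod_s{\rm Sym}(\Omega_s)$ acts by triples of
monomial matrices.

Write $[L]=\{1,\ldots,L\}$, and put
$$ X=X_0^k\times[L_1],\qquad Y=Y_0^k\times[L_2],\qquad
   Z=Z_0^k\times[L_3],$$
where $L_1,L_2,L_3$ are chosen so that $|X|=|Y|=|Z|=n$. Then
$L_1L_2L_3=n^2$. We define
$$ G_k=G_0^k\times U^{L_3}.$$
Here $G_0^k$ acts on the first $k$ coordinates by Kronecker products. The
group $U^{L_3}$ acts only on the space with basis $Z$, where $\eta$
multiplies the basis vector $(z,i_3)$ by $\eta_{i_3}$.

Next we arrange most of the summands of $\T(X_0,Y_0,Z_0)$ into small
families. A {\em label} is a triple $(s,i,j)$ with $1\leq s\leq d$ and
$0\leq i,j<N$. For $(\alpha,\gamma)\in Y_0^2$, the {\em cell} with this
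label is
$$ \{o\in\Omega_s\mid\alpha_o=i,\ \gamma_o=j\}. $$
Call $(\alpha,\gamma)$ {\em typical} if each of its $dN^2$ cells has
between $\mu$ and $2\mu$ points.

Let $(\alpha,\gamma)$ be typical. A {\em frame} is a set $\pi$ of $d$
points, taken from $d$ different cells, such that
$\pi\setminus\{o\}\in X_0$ for some $o\in\pi$. Any such $o$ is a {\em
pivot} of $\pi$. A frame and a pivot determine the triple
$$ x=\pi\setminus\{o\},\qquad y=\alpha+\wt(x),\qquad
   z=(\gamma+\wt(x),\,o). \eqno(1)$$
It lies in $X_0\times Y_0\times Z_0$, because $\alpha$ and $\gamma$ are
less than $N$ on the cells. Conversely, the triple determines $\pi$, $o$,
$\alpha=\wt(y)-\wt(x)$ and $\gamma=\wt(z)-\wt(x)$. Triples of the form
(1) will be called {\em covered}.

Two distinct pivots $o,o'$ of $\pi$ are {\em linked} if
$o\in\overline{\pi\setminus\{o'\}}$. There are three types of frames, and
in each of them this relation is symmetric.
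\begin{center}
\begin{tabular}{|c|p{7cm}|c|l|}
\hline
Type & Description & Pivots & Links \\
\hline
I & one point in each $\Omega_s$ & $d$ & as in $\Delta$ \\
\hline
II & no point in $\Omega_v$, two points in $\Omega_s$, where $s$ is
 adjacent to $v$ & $2$ & linked \\
\hline
III & the same, with $s$ not adjacent to $v$ & $2$ & not linked \\
\hline
\end{tabular}
\end{center}

The {\em shape} of a frame is the set of labels of its cells. It
determines the type, the labels of the pivots, and the links. Let $E$
and $E'$ be the numbers of ordered pairs of distinct adjacent and
non-adjacent vertices of $\Delta$, respectively. Put
$$ \varkappa=E+E'/2,\qquad S=N^{2d}(1-N^{-2}). $$
There are $N^{2d}\geq S$ shapes of type I, $ES/2$ shapes of type II, and
$E'S/2$ shapes of type III. Note that $\varkappa+\rho+1\leq d^2$.
\smallskip

{\bf Lemma 5.} {\em Let $Y^*$ be the number of typical pairs. Then
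$$ Y^*S\mu^d\geq\Big(1-\frac1{6d^2}\Big)n_1\,,$$
and at most $n_1/6$ triples in $X_0\times Y_0\times Z_0$ are not
covered.}
\smallskip

{\bf Proof.} For a uniformly random pair $(\alpha,\gamma)$ the size of a
cell has mean $N^6$ and variance at most $N^6$. By Chebyshev's inequality
it differs from the mean by more than $N^5$ with probability at most
$N^{-4}$. So $Y^*\geq(1-d/N^2)|Y_0|^2$. Also
$N^2\mu/m=N(N-1)/(N+1)^2\geq1-3/N$. Therefore
$$ \frac{Y^*S\mu^d}{n_1}\geq\Big(1-\frac d{N^2}\Big)\Big(1-\frac1{N^2}\Big)
  \Big(1-\frac3N\Big)^d\geq1-\frac{4d}N=1-\frac1{6d^2}\,.$$
A typical pair has at least $\mu^d$ frames of each shape. Counting their
pivots, we find at least $Y^*\mu^dS(d+E+E')=d^2Y^*S\mu^d\geq n_0-n_1/6$
covered triples.
\hfill $\square$ \medskip

{\bf 4. A short invariant decomposition.} We use the following
consequence of Coppersmith's theorem [18]. Over any infinite field, the
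rank of $\T([L],[L],[L'])$ is at most $L^{2+o(1)}$ if $L'\leq L^{1/6}$.
\smallskip

{\bf Proposition 6.} {\em If $\chr F\in\Pi$, then, as $k\to\infty$,}
$$ R(G_k,F)\leq n^{2+o(1)}\big((\varkappa+\rho+\tfrac13)\,n_1\big)^k .$$

{\bf Proof.} We first write $\T(X_0,Y_0,Z_0)$ as a sum of at most
$(\varkappa+\rho+\frac13)n_1$ {\em blocks},
$$ \T(X_0,Y_0,Z_0)=\sum_{\iota\in I}\ a_\iota\otimes\sum_{h=1}^d
  b_{\iota h}\otimes c_{\iota h}\,, \eqno(2)$$
where zero matrices are allowed. The blocks are of three kinds.

(a) For each shape take a matrix, indexed by its pivots, which has unit
diagonal and vanishes on linked pairs. For type I this is the matrix $M$
of Proposition~4, for type II the identity matrix, and for type III the
all-ones matrix. The ranks are at most $\rho$, $2$ and $1$. Factor this
matrix, once for each shape, as
$\big(\sum_{j=1}^r\lambda_{jo}\lambda'_{jo'}\big)_{o,o'}$, where $r$ is
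its rank.

Given a typical pair and a frame $\pi$, let $(x_o,y_o,z_o)$ be the triple
(1) for the pivot $o$. For each $j\leq r$ take the block
$$ \Big(\sum_o\lambda_{jo}\,e_{x_oy_o}\Big)\otimes
  \sum_{o'}\lambda'_{jo'}\,e_{y_{o'}z_{o'}}\otimes e_{z_{o'}x_{o'}}\,,$$
with the pivots $o'$ numbered in the lexicographic order of their labels.
A typical pair has at most $m^d$, $Em^d/2$ and $E'm^d/2$ frames of the
three types. So there are at most $(\rho+\varkappa)n_1$ such blocks.

(b) The sum of the blocks (a) contains $e_{xy}\otimes e_{yz}\otimes e_{zx}$
once for every covered triple. Its other summands are multiples of
$$ e_{x_oy_o}\otimes e_{y_{o'}z_{o'}}\otimes e_{z_{o'}x_{o'}}\,,$$
where $o,o'$ are distinct pivots of a frame that are not linked. Collect
these unwanted summands according to $\alpha$, $\gamma$, the set
$x_o\in X_0$, the point $o'\in x_o$, and the part $\Omega_s$ containing
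$o$. These data determine the first factor. Since
$o\notin\bar x_{o'}$, they also determine $\bar x_{o'}$, and hence the
second factor. So each collection adds up to a single tensor
$a\otimes b\otimes c$, and we take its negative as a block. This gives at
most $|Y_0|^2d^3m^{d-1}\leq n_1/6$ blocks.

(c) For each triple that is not covered take the block
$e_{xy}\otimes e_{yz}\otimes e_{zx}$. By Lemma~5 there are at most $n_1/6$
of them.

This proves (2). Moreover, $G_0$ acts on $I$ in such a way that
$$ ga_\iota=\chi_1a_{g\iota}\,,\quad gb_{\iota h}=\chi_2b_{g\iota,h}\,,
  \quad gc_{\iota h}=\chi_3c_{g\iota,h}\,,\qquad\chi_1\chi_2\chi_3=1,
  \eqno(3)$$
where the scalars $\chi_i$ depend on $g$ and $\iota$ but not on $h$.
Indeed, a permutation carries typical pairs and their frames to typical
pairs and their frames, and preserves the labels. For a permutation,
therefore, (3) holds with $\chi_i=1$. An element of $U^\Omega$ fixes each
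$\iota$, and satisfies (3) because all triples involved in one block have
the same $\wt(y)-\wt(x)$ and the same $\wt(z)-\wt(x)$.

Now take the $k$-th Kronecker power of (2). Denoting the Kronecker
product of matrices by $\boxtimes$, we obtain
$$ \T_n=\sum_{\iota\in I^k,\ i_3}\ \ \sum_{i_1,\ i_2,\ h\in[d]^k}
  (a_\iota\boxtimes e_{i_1i_2})\otimes(b_{\iota h}\boxtimes e_{i_2i_3})
  \otimes(c_{\iota h}\boxtimes e_{i_3i_1}). $$
Each inner sum is the image of $\T([L_1],[L_2],[d]^k)$ under a triple of
linear maps. Choose one shortest decomposition of the latter tensor and
take its images for all $(\iota,i_3)$. By (3) the resulting terms are
permuted by $G_0^k$, and each of them is fixed by $U^{L_3}$.

The number $L=|Z_0|^k$ divides both $L_1$ and $L_2$, and
$d^k\leq L^{1/6}$. Cutting $[L_1]$ and $[L_2]$ into pieces of size $L$ and
applying Coppersmith's theorem, we see that the chosen decomposition has
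length at most $L_1L_2n^{o(1)}$. The total length is thus at most
$|I|^kL_1L_2L_3n^{o(1)}$.
\hfill $\square$ \medskip

{\bf 5. Subgroups of a product of alternating groups.} Let
$\Gamma=\prod_C\Alt(C)$, where $C$ runs over finitely many disjoint sets
with $\mu\leq|C|\leq2\mu$. In this section we only use that $\mu\geq100$.
For $H\leq\Gamma$ let $K_C$ be the commutator subgroup of $H\cap\Alt(C)$.
It is normal in $H$. Put
$$ w_C=\begin{cases} 0&\text{if }K_C=\Alt(C),\\
  1&\text{if }K_C=\Alt(C\setminus\{o\})\text{ for some }o\in C,\\
  1+(\text{number of orbits of $K_C$ on $C$})&\text{otherwise.}
  \end{cases}$$

We need a classical fact, see [20, Theorem 5.2A]. If $|C|\geq100$ and
$P\leq\Alt(C)$ has index less than $\binom{|C|}4$, then $P$ leaves
invariant a set $D\subset C$ with $|D|\leq3$ such that
$\Alt(C\setminus D)\leq P$.
\smallskip

{\bf Lemma 7.} {\em For every $H\leq\Gamma$ we have
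$|\Gamma:H|\geq\prod_{C:\,w_C>0}\mu w_C$.}
\smallskip

{\bf Proof.} Let $P_C$ be the projection of $H$ to $\Alt(C)$. Always
$w_C\leq2\mu+1$. So if $|\Alt(C):P_C|\geq\binom{|C|}4$, then
$$ |\Alt(C):P_C|\geq\mu w_C\,. \eqno(4)$$
Otherwise $P_C$ has a simple normal subgroup $N_C=\Alt(C\setminus D)$ of
index at most $6$, with $D$ as above. Suppose that $N_C\leq H$. If
$|D|=0$, then $w_C=0$. If $|D|=1$, then $w_C=1$ and $P_C$ has index $|C|$.
If $|D|$ is $2$ or $3$, then $w_C\leq5$ and $P_C$ has index at least
$\binom{|C|}2$. In all three cases (4) holds again.

Call the remaining sets $C$, those with $N_C\not\leq H$, {\em tied}. Let
$H_{C'}$ be the kernel of the action of $H$ on $C'$. We claim that every
tied $C$ has a {\em partner} $C'\ne C$ such that the projection of
$H_{C'}$ to $\Alt(C)$ does not contain $N_C$. This is a standard commutator
argument. The iterated commutator of the normal subgroups $H_{C'}$,
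$C'\ne C$, lies in their intersection, which is $H\cap\Alt(C)$. If there
were no partner, its projection would contain the perfect group $N_C$,
and we would have $N_C\leq H$.

For a partner $C'$, the projection of $H_{C'}$ is normal in $P_C$. It
therefore meets $N_C$ trivially and has order at most $6$.

Choose a partner for each tied set. Order all the sets so that at least
half of the tied ones come after their partners; a random order does this
on average. Let $P'_C\leq P_C$ be the projection to $\Alt(C)$ of the
subgroup of $H$ that acts trivially on all earlier sets. Then
$$ |\Gamma:H|=\prod_C|\Alt(C):P'_C|. $$
By (4), a set that is not tied contributes at least $\max(1,\mu w_C)$. A
tied set that comes after its partner contributes at least
$\mu!/12\geq(\mu(2\mu+1))^2$, which is enough for two tied sets.
\hfill $\square$ \medskip

{\bf 6. The proof of Theorem 1.} Suppose that $\chr F\notin\Pi$, and let
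${\mathcal P}$ be a shortest $G_k$-invariant decomposition. Since
$|{\mathcal P}|\leq n^3<\ell$, the $\ell$-group
$(U^\Omega)^k\times U^{L_3}$ fixes every term $a\otimes b\otimes c$ of
${\mathcal P}$. So $a$, $b$, $c$ are eigenvectors of this group.

Distinct vectors with coordinates in $\{-1,\ldots,N\}$ remain distinct
modulo $\ell$. Hence all nonzero entries of $a$ have the same value
$\alpha=\wt(y)-\wt(x)$. Likewise all nonzero entries of $c$ have the same
value $\gamma=\wt(z)-\wt(x)$ and the same index $i_3$. Here
$\alpha=(\alpha_1,\ldots,\alpha_k)$ and $\gamma=(\gamma_1,\ldots,\gamma_k)$
are $k$-tuples of vectors. We call $(\alpha,\gamma,i_3)$ the {\em degree}
of the term.

Fix a degree in which all pairs $(\alpha_i,\gamma_i)$ are typical, and let
${\mathcal P}'$ be the set of terms of this degree. Regard the cells of
these $k$ pairs as subsets of $k$ disjoint copies of $\Omega$. Let
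$\Gamma=\prod_C\Alt(C)\leq G_k$, the product being taken over all these
cells. The group $\Gamma$ fixes $\alpha$ and $\gamma$, so it permutes
${\mathcal P}'$.

For each shape $\sigma$ take a matrix $M'_\sigma$, indexed by its pivots,
which has unit diagonal and vanishes on the pairs of distinct pivots that
are {\em not} linked. For type I this is the matrix $M'$ of Proposition~4,
for type II the all-ones matrix, and for type III the identity matrix. Let
$\varphi(\sigma)$ be the number of pivots divided by $\rk M'_\sigma$. For
the three types it is at least $\rho+1$, $2$ and $1$, whence
$$ \sum_\sigma\varphi(\sigma)\geq(\varkappa+\rho+1)S. \eqno(5)$$

Now fix shapes $\sigma_1,\ldots,\sigma_k$. Let $\Sigma$ be the set of $dk$
cells they specify, $d$ for each pair $(\alpha_i,\gamma_i)$. A point
$\pi\in\prod_{C\in\Sigma}C$ is a $k$-tuple of frames. Let $u\subset\Sigma$
be a choice of one pivot cell for each $\sigma_i$. Applying (1) in each
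coordinate, we get from $\pi$ and $u$ a triple
$(x,y,z)\in X_0^k\times Y_0^k\times Z_0^k$. Let $\bar u\subset\Sigma$ be
the set of cells containing the points of $\bar x_1,\ldots,\bar x_k$. It
depends only on $u$.

For $\bu=(u,i_1,i_2)$, with $i_1\in[L_1]$ and $i_2\in[L_2]$, and for
matrices $a,b,c$, define three functions of $\pi$:
$$ a_\bu(\pi)=a_{(x,i_1),(y,i_2)}\,,\quad
   b_\bu(\pi)=b_{(y,i_2),(z,i_3)}\,,\quad
   c_\bu(\pi)=c_{(z,i_3),(x,i_1)}\,.$$
By (1), the variables on which they depend are the coordinates of $\pi$ in
$\Sigma\setminus u$, in $u\cup\bar u$, and in $\Sigma$, respectively. For
$g\in\Gamma$ we have $(ga)_\bu(\pi)=a_\bu(g^{-1}\pi)$, and similarly for
$b$ and $c$.

Mark three distinct points $o_1,o_2,o_3$ in every cell. In each variable
from $\Sigma\setminus u$ apply to $a_\bu$ the operation ``value at $o_1$
minus value at $o_2$'', and denote the resulting scalar by
$\partial^1_\bu a$. Define $\partial^2_\bu b$ from $b_\bu$ in the same way,
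using the variables from $u\cup\bar u$. Define $\partial^3_\bu c$ from
$c_\bu$ by the operation ``value at $o_1$ minus value at $o_3$'' in each
variable from $\Sigma$.

Let $M^*$ be the Kronecker product of the matrices $M'_{\sigma_i}$. We
define a linear map $\Lambda$ from tensors to square matrices by
$$ \Lambda(a\otimes b\otimes c)_{\bu\bv}=M^*_{uv}\cdot\partial^1_\bu a
  \cdot\partial^2_\bv b\cdot\partial^3_\bv c\,,$$
where $u$ and $v$ are the first components of $\bu$ and $\bv$. The terms
of ${\mathcal P}\setminus{\mathcal P}'$ are sent to zero.
\smallskip

{\bf Lemma 8.} {\em $\Lambda(\T_n)$ is the identity matrix.}
\smallskip

{\bf Proof.} Suppose that a summand of $\T_n$, with indices $x,y,z$,
contributes to the entry $(\bu,\bv)$. The index $x$ occurs both in
$\partial^1_\bu$ and in $\partial^3_\bv$. Hence $u=v$, the components $i_1$
of $\bu$ and $\bv$ agree, and every point of $x$ lies in
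$\{o_1,o_2\}\cap\{o_1,o_3\}=\{o_1\}$. The index $y$ occurs in
$\partial^1_\bu$ and $\partial^2_\bv$, so the components $i_2$ agree. The
index $z$ occurs in $\partial^2_\bv$ and $\partial^3_\bv$, so the pivots
recorded in $z$ are also the points $o_1$. Thus $\bu=\bv$, and the summand
is the one for which all coordinates of $\pi$ are $o_1$. It
contributes~$1$.
\hfill $\square$ \smallskip

{\bf Lemma 9.} {\em Let $t=a\otimes b\otimes c\in{\mathcal P}'$, and let
$s$ be the sum of its $\Gamma$-orbit. Let the numbers $w_C$ be defined, as
in Section~5, by the stabilizer $H$ of $t$ in $\Gamma$. Then}
$$ \rk\Lambda(s)\leq\rk M^*\cdot\prod_{C\in\Sigma}w_C\,.$$

{\bf Proof.} The group $H$ multiplies each of $a,b,c$ by a character. So
the groups $K_C$ fix all three matrices.

Suppose that $w_C=0$ for some $C\in\Sigma$. Then for every $g\in\Gamma$
the function $(gc)_\bv$ does not depend on the variable $C$. Hence
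$\partial^3_\bv(gc)=0$ and $\Lambda(s)=0$.

Suppose now that $w_C>0$ for all $C\in\Sigma$. Let $\Sigma_1$ be the set
of $C\in\Sigma$ with $w_C=1$, and let $\Sigma_2=\Sigma\setminus\Sigma_1$.
Replacing $t$ by a conjugate, we may assume that
$K_C=\Alt(C\setminus\{o_1\})$ for all $C\in\Sigma_1$. As $H$ normalizes
$K_C$, it fixes these points $o_1$. Therefore
$$ H=\prod_{C\in\Sigma_1}K_C\times H',\qquad
   H'\leq\Gamma'=\prod_{C\notin\Sigma_1}\Alt(C). $$

We claim that $\Lambda(gt)=0$ if $g\in\Gamma$ moves the point $o_1$ of some
$C\in\Sigma_1$. Indeed, the functions $(ga)_\bu$, $(gb)_\bv$, $(gc)_\bv$ do
not change when the variable $C$ varies over $C\setminus\{go_1\}$. If
$go_1\ne o_3$, this gives $\partial^3_\bv(gc)=0$. Let $go_1=o_3$, and
consider an entry with $M^*_{uv}\ne0$. Each cell of $u$ is then equal or
linked to the corresponding cell of $v$, that is,
$u\subseteq v\cup\bar v$. So $C$ belongs to $\Sigma\setminus u$ or to
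$v\cup\bar v$. Accordingly $\partial^1_\bu(ga)=0$ or
$\partial^2_\bv(gb)=0$, which proves the claim.

It follows that $\Lambda(s)_{\bu\bv}=M^*_{uv}W_{\bu\bv}$, where
$$ W_{\bu\bv}=\sum_g\partial^1_\bu(ga)\cdot\partial^2_\bv(gb)\cdot
  \partial^3_\bv(gc) $$
and $g$ runs over representatives of $\Gamma'/H'$.

Fix $B\subseteq\Sigma_2$, and consider the rows $\bu$ of $W$ with
$\Sigma_2\setminus u=B$. Let $f_\bu$ be the function on $\prod_{C\in B}C$
obtained from $a_\bu$ by taking the differences only in the variables from
$\Sigma_1\setminus u$. For $g\in\Gamma'$ the scalar $\partial^1_\bu(ga)$ is
obtained from $gf_\bu$ by taking the differences in the variables from
$B$. So the rows in question are the images of the functions $f_\bu$ under
one linear map. These functions are invariant under $\prod_{C\in B}K_C$,
and thus lie in a space of dimension $\prod_{C\in B}(w_C-1)$. Summing over
$B$, we get $\rk W\leq\prod_{C\in\Sigma_2}w_C$. The lemma follows, since
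the rank of an entrywise product is at most the product of the ranks.
\hfill $\square$ \smallskip

{\bf Proposition 10.} {\em If $\chr F\notin\Pi$, then}
$$ R(G_k,F)\geq n^2\big((\varkappa+\rho+\tfrac56)\,n_1\big)^k .$$

{\bf Proof.} Let ${\mathcal O}$ run over the $\Gamma$-orbits in
${\mathcal P}'$, and let $w_C({\mathcal O})$ be the numbers of Lemma~9.
The matrix $\Lambda(\T_n)$ has size
$L_1L_2\rk M^*\prod_i\varphi(\sigma_i)$. By Lemmas 8 and 9 and the
subadditivity of rank,
$$ \sum_{\mathcal O}\ \prod_{C\in\Sigma}w_C({\mathcal O})\geq
  L_1L_2\prod_{i=1}^k\varphi(\sigma_i). \eqno(6)$$

We sum (6) over all choices of $\sigma_1,\ldots,\sigma_k$. Consider the
contribution of one orbit ${\mathcal O}$. Let $e_i$ be the number of cells
of $(\alpha_i,\gamma_i)$ with $w_C>0$. The contribution is zero if some
$e_i<d$. Otherwise at most
$$ \binom{e_i}d\leq(d+1)^{e_i-d}\leq\mu^{e_i-d} $$
shapes $\sigma_i$ consist of such cells. So the contribution is at most
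$$ \prod_{i=1}^k\mu^{e_i-d}\prod_{C:\,w_C>0}w_C
  =\mu^{-dk}\prod_{C:\,w_C>0}\mu w_C\leq\mu^{-dk}|{\mathcal O}|,$$
by Lemma 7. Together with (5) this gives
$$ |{\mathcal P}'|\geq L_1L_2\big((\varkappa+\rho+1)S\mu^d\big)^k. $$

This holds for $L_3(Y^*)^k$ different degrees, and the corresponding sets
${\mathcal P}'$ are disjoint. By Lemma~5,
$$ |{\mathcal P}|\geq n^2\Big((\varkappa+\rho+1)\Big(1-\frac1{6d^2}\Big)
  n_1\Big)^k .$$
Since $\varkappa+\rho+1\leq d^2$, the proposition follows.
\hfill $\square$ \smallskip

To obtain Theorem 1, put
$$ \tau=2+\log_{n_0}\big((\varkappa+\rho+\tfrac12)n_1\big),\qquad
   \tau'=2+\log_{n_0}\big((\varkappa+\rho+\tfrac56)n_1\big). $$
Then $\tau<\tau'<3$. For a given field $F$ we have $\ell_k\ne\chr F$ when
$k$ is large, and Propositions 6 and 10 give the two inequalities.

Every prime divisor of $|G_k|$ is either $\ell_k>p$ or at most $m$. Since
$m=O(d^{24})$ and $\log d=o(\log p)$, we have $m<p$ for all sufficiently
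large $p$. For these primes $p\nmid|G_k|$. This proves Theorem~1.
\medskip

{\bf 7. The proof of Theorem 2.} In characteristic $p$, orbits of a
$p$-group with different stabilizers cannot in general replace one
another. This is the principle behind the Brauer quotient of a permutation
module [21], and an instance of it for algorithms was noted in [7]. We
exploit it by using a small group with very many subgroups.

1) Let $j$ be the least integer with $p^{j^2}\geq n$, and put
$r=\lfloor n/p^j\rfloor$. Let $A={\mathbb F}_p^{5j}$, and let
$V_1,\ldots,V_r$ be disjoint copies of ${\mathbb F}_p^j$. Choose linear
maps $f_i\colon A\to V_i$, and let $g\in A$ act on $V_i$ as the translation
by $f_i(g)$. After adding $n-rp^j$ fixed points we get an action on $n$
points. Let $A_n$ be its image. Then
$|A_n|\leq p^{5j}=2^{O(\sqrt{\log n})}$.

Call a triple $u<v<w$ {\em good} if the map
$(f_u,f_v,f_w)\colon A\to V_u\times V_v\times V_w$ is onto and its kernel
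$Q_{uvw}$ is contained in no $\ker f_i$ with $i\notin\{u,v,w\}$. Different
good triples have different kernels. For independent uniformly random
maps $f_i$, a given triple fails to be good with probability at most
$$ p^{-2j}+rp^{-2j^2}\leq p^{-2j}+p^{-j^2}=o(1). $$
So we can choose the maps in such a way that $(1-o(1))\binom r3$ triples
are good.
\smallskip

{\bf Lemma 11.} {\em Let $\chr F=p$, and let $u<v<w$ be a good triple.
Every $A$-invariant decomposition of $\T_n$ has a term whose stabilizer is
exactly $Q=Q_{uvw}$.}
\smallskip

{\bf Proof.} Fix $x_0\in V_u$, $y_0\in V_v$ and $z_0\in V_w$. Define a
linear functional by
$$ \lambda(a\otimes b\otimes c)=a_{x_0y_0}\cdot\sum_{y\in V_v}b_{yz_0}
  \cdot\sum_{z\in V_w,\ x\in V_u}c_{zx}\,.$$
Then $\lambda(\T_n)=1$. So some term $t$, with stabilizer $H$, satisfies
$$ \sum_{g\in A/H}\lambda(gt)\ne0. \eqno(7)$$
The function $g\mapsto\lambda(gt)$ is constant on the cosets of $H+Q$. If
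$Q\not\leq H$, the summands in (7) fall into groups of $|(H+Q):H|$ equal
ones. This number is divisible by $p$, which is impossible. Thus $Q\leq H$.

Suppose that $h\in H\setminus Q$. Since $A$ is abelian, $h$ fixes every
$gt$. Since $F^*$ has no element of order $p$, it fixes each of the three
factors of $gt$. If $f_u(h)\ne0$ or $f_w(h)\ne0$, then all orbits of $h$ on
$V_w\times V_u$ have length $p$, and the last sum in $\lambda(gt)$ is zero.
Otherwise $f_v(h)\ne0$, all orbits of $h$ on $V_v\times\{z_0\}$ have length
$p$, and the first sum is zero. In both cases we contradict (7).
\hfill $\square$ \smallskip

By the lemma, in characteristic $p$ each good triple gives its own orbit
of length $p^{3j}$. Since $rp^j=(1-o(1))n$, we get
$$ R(A_n,F)\geq(1-o(1))\binom r3p^{3j}=\big(\tfrac16-o(1)\big)n^3 .$$
If $\chr F\ne p$, take a shortest decomposition of $\T_n$ and replace each
term $t$ by the terms $|A_n|^{-1}gt$, $g\in A_n$. The result is invariant,
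and the length grows by a factor of at most $|A_n|=n^{o(1)}$.

2) Let $A$ be any permutation group on $[n]$. Choose one point in each
orbit, and for $K\leq A$ let $X_K$ be the set of chosen points whose
stabilizer is $K$. The nonempty sets $gX_K$ form an $A$-invariant
partition of $[n]$. An element that preserves a class of this partition
fixes it pointwise, because the class meets each orbit at most once. Every
subgroup of $A$ is generated by at most $\log_2|A|$ elements, so the number
of classes is at most $s=|A|^{1+\log_2|A|}$.

The tensor $\T_n$ is the sum of the tensors $\T(X',Y',Z')$ over all triples
of classes. In each $A$-orbit of such triples choose one, take a shortest
decomposition of its tensor, and carry it to the other triples of the
orbit by elements of $A$. This is well defined, since the stabilizer of a
triple acts trivially on the matrix units involved. We obtain an invariant
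decomposition whose length is at most $s^3$ times the rank of $\T_n$. If
$|A|=2^{o(\sqrt{\log n})}$, then $s=n^{o(1)}$. This proves Theorem~2.

\smallskip

\begin{center}\textbf{References}\end{center}

1. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$, II //
arXiv: 2211.04032, 2022.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication
of $3\times3$ matrices with group $S_4\times S_3$ //
arXiv: 2211.03404, 2022.

3. Burichenko V.P., Symmetries of matrix multiplication algorithms. I //
arXiv: 1508.01110, 2015.

4. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The geometry
of rank decompositions of matrix multiplication I: $2\times2$ matrices //
arXiv: 1610.08364, 2016.

5. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

6. Yang J., Ruling out low-rank matrix multiplication tensor
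decompositions with symmetries via SAT // arXiv: 2402.01011, 2024.

7. Moosbauer J., Poole M., Flip graphs with symmetry and new matrix
multiplication schemes // arXiv: 2502.04514, 2025.

8. Sch\"onhage A., Partial and total matrix multiplication // SIAM J.
Comput., 10 (1981), 434--455.

9. Alman J., Li B., Pratt K., The edge of the asymptotic spectrum of
tensors // arXiv: 2604.01386, 2026.

10. OpenAI, An upper bound of $9/4$ for the matrix multiplication exponent
// Preprint, 2026. Available at {\tt github.com/openai/math}.

11. Li B., Semidirect sums of tensors and the matrix multiplication
exponent // arXiv: 2611.04175, 2026.

12. Fawzi A. et al., Discovering faster matrix multiplication algorithms
with reinforcement learning // Nature, 610 (2022), 47--53.

13. Dumas J.-G., Pernet C., Sedoglavic A., A non-commutative algorithm for
multiplying $4\times4$ matrices using 48 non-complex multiplications //
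arXiv: 2506.13242, 2025.

14. Haemers W., On some problems of Lov\'asz concerning the Shannon
capacity of a graph // IEEE Trans. Inform. Theory, 25 (1979), 231--232.

15. Alon N., The Shannon capacity of a union // Combinatorica, 18 (1998),
301--310.

16. Gopalan P., Constructing Ramsey graphs from Boolean function
representations // Combinatorica, 34 (2014), 173--206.

17. Pan V.Ya., Strassen's algorithm is not optimal // Proc. 19th Annual
Symposium on Foundations of Computer Science, 1978, 166--176.

18. Coppersmith D., Rapid multiplication of rectangular matrices // SIAM
J. Comput., 11 (1982), 467--471.

19. Dawar A., Wilsenach G., Symmetric arithmetic circuits // Proc. 47th
International Colloquium on Automata, Languages, and Programming, 2020.

20. Dixon J.D., Mortimer B., Permutation groups // Graduate Texts in
Mathematics, 163, Springer, 1996.

21. Brou\'e M., On Scott modules and $p$-permutation modules: an approach
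through the Brauer morphism // Proc. Amer. Math. Soc., 93 (1985),
401--408.

\end{document}
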